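# THE SIZE OF THE IMPROVEMENT from a SECOND LIFTING for the MAX-CUT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Key words:** Max-cut problem, semidefinite relaxations, quadratic growth, random graphs.

## Abstract

Anjos and Wolkowicz stated that their second lifting strictly improves the basic semidefinite programming, SDP, bound for the Max-Cut problem, MC, whenever that bound is inexact. This fails for $K_5$. We replace the statement by an estimate. Suppose that the basic relaxation has an optimal solution of rank $r$ with quadratic growth constant $\gamma$; such a constant exists for almost every objective. Then the normalized improvement is at least $\gamma^2/(20r^2)$ times the square of the normalized gap, for any number of nodes. An upper bound, valid for every instance, shows that the order $r^{-2}$ is best possible. We also prove the original statement for almost all weights on any fixed graph, and we prove strict improvement for almost all unweighted graphs.

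## 1 Introduction

Let $\mu^*$ be the optimal value of MC, $\nu^*$ the basic SDP bound, and $\nu_2^*$ the bound from the second lifting of Anjos and Wolkowicz. Their main result [1, Theorem 3.1] asserts that $\nu_2^*\le\nu^*$ and

$$\nu_2^*=\nu^*\ \Rightarrow\ \nu_2^*=\mu^*. \tag{1.1}$$

The inequality is correct, but (1.1) is false in general, see Example 3.1. Two questions are left: when does the second lifting improve the bound, and by how much?

Our main result, Theorem 3.1, bounds the improvement from both sides. Let $X^*$ be optimal for the basic relaxation on $n$ nodes, let $r$ be its rank, and let $\sigma>0$ be the spectral norm of the optimal dual slack. Then

$$\frac{\gamma^2}{20r^2}\left(\frac{\nu^*-\mu^*}{n\sigma}\right)^2\ \le\ \frac{\nu^*-\nu_2^*}{n\sigma}\ \le\ \frac{625}{n^2}\sum_{i,j}(X^*_{ij})^4.$$

The left inequality assumes the growth condition (2.2) with constant $\gamma$. The right one needs no assumption. For every $r\ge2$ there is an instance on which both sides have order $r^{-2}$.

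The growth condition holds outside a null set of objectives. This does not cover a prescribed sparse graph or unweighted graphs, since those instances themselves form null sets. We therefore prove separately that (1.1) holds for almost all weights on every graph (Theorem 4.1), and that $\nu_2^*<\nu^*-n^{-3/2}$ for a fraction $1-o(1)$ of all unweighted graphs on $n$ labelled nodes (Theorem 4.2).

The rest of this section gives notation and earlier work. Section 2 treats the basic relaxation and the growth condition. Section 3 contains the main theorem and its sharpness. The two results on graphs are in Section 4.

### 1.1 Background

#### 1.1.1 Notation and Preliminaries

We keep the notation of [1]. The space $\mathcal S^n$ of symmetric matrices has inner product $\langle A,B\rangle=\operatorname{trace}AB$ and dimension $t(n)=n(n+1)/2$. The vector of ones is $e$, and $E=ee^T$, $E_{ij}=\frac12(e_ie_j^T+e_je_i^T)$. The **Hadamard product** is $A\circ B$.

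We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of the absolute values of the entries. Expectation is $\mathbb E$. A **GOE matrix** is symmetric with independent centered normal entries, of variance 1 above the diagonal and 2 on it. The **elliptope** is

$$\mathcal E_n=\{X\in\mathcal S^n:\ X\succeq0,\ \operatorname{diag}X=e\}.$$

#### 1.1.2 Max-Cut Problem

For a nondiagonal $Q\in\mathcal S^n$ we consider

$$\text{MC}\qquad \mu^*=\max\{v^TQv:\ v\in\{-1,1\}^n\}.$$

A weighted graph with Laplacian $L$ corresponds to $Q=L/4$. For nonnegative weights, the infimum of $\mu^*/\nu^*$ is $\alpha_{GW}=0.878\ldots$, see [7, 6].

The journal version [2] of [1] adds a tighter relaxation, and the degree 4 sum-of-squares relaxation is tighter still. Our lower bounds on the improvement therefore hold for both. Laurent [9] showed that even degree 4 gives no improvement on $K_n$ for odd $n\ge5$. Thus the failure of (1.1) is implicit in earlier work, and we claim no novelty for it.

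The closest positive result is due to Bandeira and Kunisky [3, Theorem 2.17]: an extreme point of $\mathcal E_n$ that is feasible at degree 4 has rank one. This gives (1.1) for degree 4 when $X^*$ is unique, but, as they remark, it is not quantitative. In the other direction, [8, 11] construct degree 4 solutions from basic ones with a small loss in value. Their fourth-moment constructions suggested the Gaussian matrix in our upper bound.

For random instances, the leading order of $\nu^*$ is studied in [12], and lower bounds on the optimal rank are in [5]. The preprint [17] concerns rank and stability of random SDPs. We have not examined its results and do not use them. A uniqueness theorem for random graphs, combined with Theorem 4.1, would give another route to (1.1) for almost all graphs.

## 2 Lagrangian Relaxation - First Lifting

The basic relaxation and its dual are

$$\text{MCSDP}\qquad \nu^*=\max_{X\in\mathcal E_n}\langle Q,X\rangle=\min\{e^Ty:\ \operatorname{Diag}y-Q\succeq0\}.$$

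Both are strictly feasible, so both optima are attained. Let $X^*,y$ be optimal and put $S=\operatorname{Diag}y-Q$. Then $SX^*=0$, so $y=\operatorname{diag}(QX^*)$ is unique, and

$$\nu^*-\langle Q,X\rangle=\langle S,X\rangle,\qquad\forall X\in\mathcal E_n. \tag{2.1}$$

Put $\sigma=\|S\|>0$. The **normalized gap** is $\Delta=(\nu^*-\mu^*)/(n\sigma)$.

**Lemma 2.1** *We have $\Delta\le1-\|X^*\|_F^2/n^2$.*

**Proof.** Let $u=X^*e_k$, and choose $v\in\{-1,1\}^n$ with $v_iu_i=|u_i|$. Since $Su=0$,

$$\nu^*-\mu^*\le(v-u)^TS(v-u)\le\sigma\sum_i(1-|u_i|)^2\le\sigma\sum_i(1-u_i^2).$$

Now average over $k$. ■

We call $\gamma\in(0,1]$ a **growth constant** if

$$\langle S,X\rangle\ge\frac{\gamma\sigma}{n}\|X-X^*\|_F^2,\qquad\forall X\in\mathcal E_n. \tag{2.2}$$

The next fact is standard.

**Lemma 2.2** *Lebesgue almost every $Q$ has a growth constant.*

**Proof.** The function $\nu^*(Q)$ is convex, with subgradient $X^*$. By Alexandrov's theorem on second order differentiability, almost every $Q$ has a $C$ such that $\nu^*(Q+H)\le\nu^*(Q)+\langle X^*,H\rangle+C\|H\|_F^2$ for all small $H$. Take $H=\tau(X-X^*)$, with $\tau>0$ small and independent of $X\in\mathcal E_n$. Since $\langle Q+H,X\rangle\le\nu^*(Q+H)$, we get $\langle S,X\rangle\ge(\tau-C\tau^2)\|X-X^*\|_F^2$. ■

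We also need (2.2) for matrices whose diagonal is only nearly constant.

**Lemma 2.3** *Assume (2.2). Let $N\succeq0$, $c\ge0$ and $d=\operatorname{diag}N-ce$. Then*

$$\|N-cX^*\|_F\le\sqrt{n/\gamma}\left(\sqrt{c\langle S,N\rangle/\sigma}+(1+\sqrt2)\|d\|\right).$$

**Proof.** Write $N=UU^T$ and $U=\operatorname{Diag}(\sqrt{N_{kk}})\,U'$, where $U'$ has unit rows. Put $X'=U'U'^T\in\mathcal E_n$. The number $\sqrt{N_{kk}N_{ll}}$ lies between $N_{kk}$ and $N_{ll}$. Hence $|N_{kl}-cX'_{kl}|\le\max(|d_k|,|d_l|)$, and $\|N-cX'\|_F\le\sqrt{2n}\,\|d\|$.

Also $\sqrt c\,|\sqrt{N_{kk}}-\sqrt c|\le|d_k|$, so

$$c\sqrt{\langle S,X'\rangle}=c\|S^{1/2}U'\|_F\le\sqrt{c\langle S,N\rangle}+\sqrt\sigma\,\|d\|.$$

Bound $c\|X'-X^*\|_F$ by (2.2), add the two estimates, and use $\gamma\le1$. ■

## 3 Strengthened SDP Relaxation - Second Lifting

### 3.1 Alternative Formulation - Random Matrices

The relaxation MCPSDP3 of [1] has a variable $Y\succeq0$ indexed by $0$ and the unordered pairs $ij$, including $i=j$. It is

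$$\begin{array}{rll}\nu_2^*=&\max&\sum_{i,j}Q_{ij}Y_{0,ij}\\ &\text{s.t.}&\operatorname{diag}Y=e,\qquad Y_{0,ii}=1\quad\forall i\\ &&\sum_kY_{ik,jk}=nY_{0,ij}\quad\forall i<j.\end{array}$$

Every $Y\succeq0$ with $Y_{00}=1$ is the second moment matrix of a Gaussian vector with first coordinate 1. Arranging the other coordinates as a random symmetric matrix $Z$, we obtain

$$\nu_2^*=\max\{\langle Q,\mathbb EZ\rangle:\ \operatorname{diag}Z=e,\ \ \mathbb E(Z\circ Z)=E,\ \ \mathbb E(Z^2)=n\,\mathbb EZ\}. \tag{3.1}$$

For feasible $Z$ we have $\mathbb EZ\in\mathcal E_n$, so $\mu^*\le\nu_2^*\le\nu^*$. The **improvement** is $g=\nu^*-\nu_2^*$, and the **normalized improvement** is $\varepsilon=g/(n\sigma)$. Thus $0\le\varepsilon\le\Delta\le1$.

**Example 3.1** For $K_n$ with odd $n\ge5$, we have $\mu^*=(n^2-1)/4$ and $\nu^*=n^2/4$, attained at $X=(nI-E)/(n-1)$.

Start with the symmetric matrix whose only nonzero entries on or above the diagonal are $G_{12}=G_{34}=1$ and $G_{23}=G_{14}=-1$. Permute the nodes at random, multiply by a random sign, and scale so that $\mathbb EG_{ij}^2=1-X_{ij}^2$. Put $Z=X+G$. The matrix $\mathbb E(Z^2)$ is permutation invariant, has diagonal $ne$, and annihilates $e$. It therefore equals $nX$. So $Z$ is feasible and $\nu_2^*=\nu^*>\mu^*$.

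The faulty step in [1] is the inequality $\omega^*\ge\nu_2^*$ for the min-max value in its equation (3.17). The multiplier $\tau I$ gives the inner problem $\max_{\mathcal E_n}\{\langle Q,X\rangle-\tau(n^2-\|X\|_F^2)\}$. Letting $\tau\to\infty$ shows that $\omega^*=\mu^*$.

### 3.2 Properties of the Strengthened Relaxation

Fix an optimal $Z$ in (3.1), with columns $z_k$. For $s=\pm1$ define

$$\bar X=\mathbb EZ,\qquad X^k=\mathbb Ez_kz_k^T,\qquad g_k=\langle S,X^k\rangle,\qquad N^{ij}_s=\tfrac12\mathbb E(z_i+sz_j)(z_i+sz_j)^T.$$

The matrix $N_s^{ij}$ imitates conditioning on $v_iv_j=s$, as in lift-and-project methods [10]. The difficulty here is that its diagonal need not be constant.

**Lemma 3.1** *The following hold.*

1. *$X^k\in\mathcal E_n$, $g_k\ge0$, and $\sum_kg_k=n\langle S,\bar X\rangle=ng$.*
2. *$N_s^{ij}\succeq0$, $(N_s^{ij})_{kk}=1+sX^k_{ij}$, and $(N_s^{ij})_{ij}=s+\bar X_{ij}$.*
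3. *$N_1^{ij}+N_{-1}^{ij}=X^i+X^j$ and $N_1^{ij}-N_{-1}^{ij}=2\,\mathbb E(ZE_{ij}Z)$.*

**Proof.** We have $X^k_{ij}=\mathbb EZ_{ik}Z_{jk}$ and $\sum_kX^k=\mathbb E(Z^2)=n\bar X$. With (2.1), this gives 1. For 2 and 3, expand the products and use $Z=Z^T$, $Z_{ii}=1$ and $\mathbb EZ_{ij}^2=1$. ■

We can now prove the main result.

**Theorem 3.1** *Let $Q\in\mathcal S^n$ be nondiagonal, and let $X^*$ be optimal for MCSDP, of rank $r$.*

1. *If $\gamma$ is a growth constant, then*
$$\varepsilon\ \ge\ \frac{\gamma^2}{20r^2}\left(1-\frac{\|X^*\|_F^2}{n^2}\right)^2\ \ge\ \frac{\gamma^2\Delta^2}{20r^2}.$$
2. *In all cases, $\displaystyle\varepsilon\le\frac{625}{n^2}\sum_{i,j}(X_{ij}^*)^4$.*

**Proof.**

1\. If $r=1$, then $\|X^*\|_F=n$ and $\Delta=0$. So let $r\ge2$. Define a linear operator on $\mathcal S^n$ by

$$\mathcal A(G)=\mathbb E(ZGZ)-\langle X^*,G\rangle X^*.$$

We bound its Hilbert-Schmidt norm from above, and its trace on a subspace of dimension $t(r)$ from below.

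Let $d^{ij}$ be the vector with entries $d^{ij}_k=X^k_{ij}-X^*_{ij}$. Apply Lemma 2.3 to $N_s^{ij}$ with $c_s=1+sX^*_{ij}$. By Lemma 3.1, the diagonal error is $sd^{ij}$, and

$$2\mathcal A(E_{ij})=\sum_ss\,(N_s^{ij}-c_sX^*),\qquad \sum_s\sqrt{c_s\langle S,N_s^{ij}\rangle}\le\sqrt{2(g_i+g_j)},$$

where the inequality is Cauchy-Schwarz. Therefore

$$\|\mathcal A(E_{ij})\|_F\le\sqrt{n/\gamma}\left(\sqrt{\frac{g_i+g_j}{2\sigma}}+(1+\sqrt2)\|d^{ij}\|\right).$$

Summing over ordered pairs, and applying (2.2) to each $X^k$, we find

$$\sum_{i,j}\frac{g_i+g_j}{2\sigma}=n^3\varepsilon,\qquad\sum_{i,j}\|d^{ij}\|^2=\sum_k\|X^k-X^*\|_F^2\le\frac{n^3\varepsilon}{\gamma}.$$

The triangle inequality and $\gamma\le1$ now give

$$\|\mathcal A\|_{HS}=\Big(\sum_{i,j}\|\mathcal A(E_{ij})\|_F^2\Big)^{1/2}\le(2+\sqrt2)\,n^2\sqrt\varepsilon/\gamma. \tag{3.2}$$

Let $P$ be the orthogonal projection onto the range of $X^*$. By (2.2) applied to $\bar X$,

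$$\theta:=\tfrac1n\langle I-P,\bar X\rangle=\tfrac1n\langle P,X^*-\bar X\rangle\le\sqrt{r\varepsilon/\gamma}. \tag{3.3}$$

Put $Z_0=PZP$. Then $\mathbb E\operatorname{trace}Z_0=n(1-\theta)$, so $\mathbb E(\operatorname{trace}Z_0)^2\ge n^2(1-2\theta)$. Moreover,

$$\mathbb E\|Z_0\|_F^2\ge n^2-2\,\mathbb E\|(I-P)Z\|_F^2=n^2(1-2\theta).$$

Let $G_1,\dots,G_{t(r)}$ be an orthonormal basis of $\{G\in\mathcal S^n:G=PGP\}$. This subspace contains $X^*$. On it, the map $G\mapsto Z_0GZ_0$ has eigenvalues $\lambda_a\lambda_b$, $a\le b$, where the $\lambda_a$ are the eigenvalues of $Z_0$ on the range of $P$. Hence

$$\sum_l\langle G_l,\mathcal A(G_l)\rangle=\tfrac12\mathbb E\big[(\operatorname{trace}Z_0)^2+\|Z_0\|_F^2\big]-\|X^*\|_F^2\ \ge\ n^2(1-2\theta)-\|X^*\|_F^2.$$

The left side is at most $\sqrt{t(r)}\,\|\mathcal A\|_{HS}$. By (3.2), (3.3) and $r\ge2$,

$$1-\frac{\|X^*\|_F^2}{n^2}\le\Big(2\sqrt r+(2+\sqrt2)\sqrt{t(r)}\Big)\frac{\sqrt\varepsilon}{\gamma}\le\frac{r\sqrt{20\varepsilon}}{\gamma}.$$

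Square this and use Lemma 2.1.

2\. Write $|A|_4=(n^{-2}\sum_{i,j}A_{ij}^4)^{1/4}$ and $\alpha=|X^*|_4$. We must show $\varepsilon\le(5\alpha)^4$. Since $\varepsilon\le1$, we may assume $\alpha\le1/5$. We construct a feasible point of (3.1) from a fixed point.

Factor $X^*=VV^T$ and put $\Gamma=VMV^T$, where $M$ is a GOE matrix. Then $S\Gamma=0$ and $\mathbb E\Gamma_{ik}\Gamma_{jk}=X^*_{ij}+X^*_{ik}X^*_{jk}$. For $X\in\mathcal E_n$ define

$$H_{ij}=\sqrt{\frac{1-X_{ij}^2}{1+(X^*_{ij})^2}}\in[0,1],\qquad Z_X=X+H\circ\Gamma,\qquad\Psi(X)=\tfrac1n\mathbb E(Z_X^2).$$

The matrix $Z_X$ has mean $X$ and satisfies the first two constraints of (3.1). So $\Psi$ is a continuous map from $\mathcal E_n$ to itself, and

$$|\Psi(X)_{ij}|\le\frac1n\sum_k|X_{ik}X_{jk}|+|X^*_{ij}|+\frac1n\sum_k|X^*_{ik}X^*_{jk}|.$$

By Hölder's inequality the first term is at most $b_ib_j$, where $b_i^4=\frac1n\sum_kX_{ik}^4$, and $|bb^T|_4=|X|_4^2$. The last term is similar. Thus $|\Psi(X)|_4\le|X|_4^2+\alpha+\alpha^2$.

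As $\alpha\le1/5$, the map $\Psi$ preserves the nonempty compact convex set $\{X\in\mathcal E_n:|X|_4\le2\alpha\}$. Brouwer's theorem gives a fixed point $X$ in this set. Then $Z_X$ is feasible in (3.1), so $g\le\langle S,X\rangle$.

Using $nX=\mathbb E(Z_X^2)$ and $S\Gamma=0$,

$$\begin{aligned}n\langle S,X\rangle&=\langle S,X^2\rangle+\mathbb E\|S^{1/2}(H\circ\Gamma-\Gamma)\|_F^2\\&\le\|X\|\langle S,X\rangle+\sigma\sum_{i,j}\Big(\sqrt{1+(X_{ij}^*)^2}-\sqrt{1-X_{ij}^2}\Big)^2.\end{aligned}$$

Each difference of square roots lies between $0$ and $\frac12(X_{ij}^*)^2+X_{ij}^2$. So the last sum is at most $n^2(\frac12\alpha^2+4\alpha^2)^2$. Also $\|X\|\le n|X|_4\le2n/5$. We conclude that $\varepsilon\le\frac53\cdot\frac{81}4\alpha^4\le34\alpha^4$. ■

### 3.3 Sharpness of the Bounds

The order $r^{-2}$ in Theorem 3.1 cannot be improved, even when $\gamma$ and $\Delta$ are bounded away from zero.

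**Theorem 3.2** *There are absolute constants $c,C>0$ such that, for every $r\ge2$, some $Q$ has an optimal solution of rank $r$, growth constant $1/400$, gap $\Delta\ge c$, and $c/r^2\le\varepsilon\le C/r^2$.*

**Proof.** By [15], there are unit vectors $v_1,\dots,v_n\in\mathbb R^r$ over which every polynomial of degree at most 8 has the same average as over the sphere. Let $V$ have these rows, and let $Q=P=\frac rnVV^T$, an orthogonal projection. Then $X^*=VV^T$, $S=I-P$, $\sigma=1$, and

$$\|X^*\|_F^2=n^2/r,\qquad |X^*|_4^4=\frac3{r(r+2)}. \tag{3.4}$$

To check (2.2), let $X=UU^T\in\mathcal E_n$. Write $U=VB+D$ with $D=(I-P)U$, and put $\theta=\langle S,X\rangle/n$. Then $\|D\|_F^2=n\theta$ and $\|VB\|_F^2\le n$. Let $H=BB^T-I$ and $q(v)=v^THv$, and let $\|q\|_{L^p}$ refer to the average over the $v_k$. Since $U$ has unit rows, $|q(v_k)|\le\|D^Te_k\|(1+\|B^Tv_k\|)$. Hence $\|q\|_{L^1}\le2\sqrt\theta$.

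Gaussian hypercontractivity gives $\mathbb Eq(\xi)^4\le81(\mathbb Eq(\xi)^2)^2$ for a standard normal vector $\xi$. Passing to polar coordinates, and using $\mathbb E\|\xi\|^8\ge(\mathbb E\|\xi\|^4)^2$, we get $\|q\|_{L^4}\le3\|q\|_{L^2}$. Hölder's inequality then gives $\|q\|_{L^2}\le9\|q\|_{L^1}\le18\sqrt\theta$. On the other hand,

$$\|q\|_{L^2}^2=\frac{(\operatorname{trace}H)^2+2\|H\|_F^2}{r(r+2)}\ge\frac{\|H\|_F^2}{r^2}=\frac{\|VHV^T\|_F^2}{n^2}.$$

Therefore $X-X^*=VHV^T+VBD^T+DU^T$ has Frobenius norm at most $20n\sqrt\theta$. This is (2.2) with $\gamma=1/400$.

Applying (2.2) to an optimal cut gives $\Delta\ge\gamma(1-r^{-1/2})^2$. The bounds on $\varepsilon$ follow from (3.4) and Theorem 3.1. ■

The upper bound also settles the worst-case quality of the relaxation, a question raised in [1, Section 6].

**Corollary 3.1** *Over graphs with nonnegative weights, not all zero, $\inf\mu^*/\nu_2^*=\alpha_{GW}$.*

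**Proof.** Take $m$ disjoint copies of a graph, with $X^*$ block diagonal. Both $\mu^*$ and $\nu^*$ are multiplied by $m$, while the bound $g\le625\sigma\sum_{i,j}(X^*_{ij})^4/n$ is unchanged. Letting $m\to\infty$ gives $\inf\mu^*/\nu_2^*=\inf\mu^*/\nu^*$. ■

## 4 Strict Improvement on Graphs

### 4.1 Weights on a Fixed Graph

Neither (2.2) nor uniqueness of $X^*$ is needed for strict improvement. One fixed fractional entry is enough.

**Theorem 4.1**

1. *If some entry $X_{ij}$ has the same value $x\in(-1,1)$ for all optimal solutions of MCSDP, then $\nu_2^*<\nu^*$.*
2. *For every graph, (1.1) holds for Lebesgue almost every vector of edge weights.*

**Proof.**

1\. Suppose $g=0$. By Lemma 3.1, $\bar X$ and all $X^k$ are optimal. So every diagonal entry of $N_1^{ij}$, and also its $(i,j)$ entry, equals $1+x$. Furthermore $\langle S,N_1^{ij}\rangle\le g_i+g_j=0$. Thus $N_1^{ij}/(1+x)$ is optimal and has $(i,j)$ entry 1, a contradiction.

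2\. The value $\nu^*$ is convex in the edge weights, and so differentiable almost everywhere. At such weights all optimal solutions agree on the edges. If $g=0$, part 1 shows that $X^*_{ij}=\pm1$ on every edge. The Gram vectors of $X^*$ are then equal up to sign within each connected component. These signs define a cut of value $\nu^*$. ■

### 4.2 Unweighted Random Graphs

Choose a graph uniformly on $n$ labelled nodes, with adjacency matrix $A$. Then $W=E-I-2A$ has zero diagonal and independent random signs above it. The matrices $W-E$ and $2L$ differ only on the diagonal. We may therefore work with

$$Q=W-E,\qquad S=\operatorname{Diag}y-W+E,$$

which multiplies the improvement by 8. Fix an optimal $X^*$ for each graph. From $y=\operatorname{diag}(QX^*)$ we get, for every graph,

$$0\le S_{kk}=y_k+1\le2n,\qquad\|S\|\le4n,\qquad e^Ty=\nu^*\le\langle W,X^*\rangle\le n\|W\|. \tag{4.1}$$

We write **whp** for "with probability tending to one", and $\varrho$ for the semicircle law on $[-2,2]$. We use three known facts.

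- **(F1)** $\|W\|/\sqrt n\to2$ in probability and in mean, see [4, Theorem 2.9].
- **(F2)** For bounded continuous $f$, $\max_k|f(W/\sqrt n)_{kk}-\int f\,d\varrho|\to0$ in probability. For resolvents this follows from [4, Theorem 2.6]; the general case follows by uniform approximation on $[-3,3]$.
- **(F3)** An $m\times l$ matrix of independent random signs has least singular value at least $\sqrt m-C\sqrt l-\tau$ with probability at least $1-2\exp(-c\tau^2)$, for absolute $c,C>0$, see [16, Theorem 5.39].

The first lemma uses Gaussian comparison and entrywise replacement, as in [12, 5].

**Lemma 4.1** *$\|X^*\|/n\to0$ in probability.*

**Proof.** Fix $\eta\in(0,1)$ and a bounded continuous $f\ge0$ that vanishes below $2-\eta$ and has $\int f\,d\varrho=1-\eta$. By (F2), whp the diagonal of $f(W/\sqrt n)$ can be raised to $e$. This gives a point of $\mathcal E_n$ with bounded spectral norm and value at least $((2-\eta)(1-\eta)-o(1))n^{3/2}$. Since $\eta$ is arbitrary, (4.1) and (F1) give

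$$\big\langle\|W\|I-W,\,X^*\big\rangle=o(n^{3/2})\quad\text{whp}. \tag{4.2}$$

Fix $b>1$, and let $m(W)$ be the maximum of $u^TWu$ over $\mathcal K=\{u:\|u\|^2=n,\ |u_k|\le b\ \forall k\}$. Suppose $\|X^*\|\ge n/b^2$. A top eigenvector $u$ with $\|u\|^2=n$ satisfies $uu^T\preceq b^2X^*$. So $u\in\mathcal K$, and (4.2) gives $m(W)\ge(2-o(1))n^{3/2}$. We show that whp this does not happen.

Let $G$ be a GOE matrix and $\xi$ a standard normal vector. For $u,v\in\mathcal K$,

$$\mathbb E(u^TGu-v^TGv)^2=4(n^2-(u^Tv)^2)\le4n\|u-v\|^2.$$

Also $2\xi^Tu=\|\xi\|^2+n-\|\xi-u\|^2$. The Sudakov-Fernique inequality yields

$$\mathbb Em(G)\le\sqrt n\,\mathbb E\max_{u\in\mathcal K}2\xi^Tu\le(2-c_b)n^{3/2},\qquad c_b:=\mathbb E(|\xi_1|-b)_+^2>0.$$

By Jensen's inequality, this bound persists when the diagonal of $G$ is set to zero.

Take an $n^{-1/2}$-net of $\mathcal K$ with at most $(3n)^n$ points, and put $\beta=n^{-1/3}$. The function $\beta^{-1}\log\sum_{u\in\text{net}}\exp(\beta u^TWu)$ is within $2\|W\|+n^{4/3}\log(3n)$ of $m(W)$. Its third derivative in any off-diagonal entry is at most $64b^6\beta^2$ in absolute value. Replace the normal entries by signs one at a time. The first two moments agree, so by Taylor's formula the mean changes by $O(n^2\beta^2)$ in total. Hence $\mathbb Em(W)\le(2-c_b+o(1))n^{3/2}$.

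Finally, one sign change moves $m(W)$ by at most $4b^2$. Its variance is therefore $O(n^2)$, and Chebyshev's inequality applies. ■

The second lemma splits a vector into large and small coordinates, in the manner of [14].

**Lemma 4.2** *There is an absolute constant $C$ such that whp*

$$\|T\|_F\le C\left(\|T\|_1/n+\|ST\|_F/\sqrt n\right),\qquad\forall T\in\mathcal S^n.$$

**Proof.** Let $J$ be a set of at most $3\beta n$ nodes, with complement $J'$. Multiplying the rows of $[\,W_{J'J}\ \ e\,]$ by independent signs preserves its singular values and gives a matrix of independent signs. Apply (F3) with $\tau=\sqrt n/4$ and take a union bound. For a small absolute $\beta>0$, whp all these matrices have least singular value at least $\sqrt n/2$. Assume this, and $\|W\|\le3\sqrt n$.

Given $u$, let $J$ consist of the indices of its $\lceil\beta n\rceil$ largest entries in absolute value, and those $k$ with $y_k+1>4\sqrt n/\beta$. By (4.1), $|J|\le3\beta n$. Also $\|u_{J'}\|\le\|u\|_1/\sqrt{\beta n}$. The rows $J'$ of $Su$ give

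$$\tfrac12\sqrt n\,\|u_J\|\le\|W_{J'J}u_J-(e^Tu)e\|\le\|Su\|+(4/\beta+3)\sqrt n\,\|u_{J'}\|.$$

Thus, for an absolute $C_1$,

$$\sqrt n\,\|u\|\le C_1(\|u\|_1+\|Su\|),\qquad\forall u. \tag{4.3}$$

Apply (4.3) to $u=T\xi$ and average over a standard normal $\xi$. Since $\mathbb E_\xi|(T\xi)_l|=\sqrt{2/\pi}\,\|Te_l\|$, Jensen's inequality gives

$$\sqrt n\,\|T\|_F\le C_1\Big(\sum_l\|Te_l\|+\sqrt{\pi/2}\,\|ST\|_F\Big).$$

Applying (4.3) to each column gives $\sum_l\|Te_l\|\le C_1(\|T\|_1/\sqrt n+\|ST\|_F)$. Combine the two bounds. ■

We next compare the graph with those that differ from it in one pair, an idea related to the isolating lemma [13]. For $p=\{i,j\}$, $i\ne j$, let $y+\delta^p$ be the dual optimum after the sign $W_p=W_{ij}$ is reversed. The new slack is

$$S^p=S+\operatorname{Diag}\delta^p+4W_pE_{ij}\succeq0.$$

Put $a_p=\langle S^p,X^*\rangle=e^T\delta^p+4W_pX_p^*\ge0$. The number $e^T\delta^p$ is the change in $\nu^*$. It has mean zero, because reversing a sign preserves the distribution of $W$. Therefore

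$$\mathbb E\sum_pa_p=2\,\mathbb E\langle W,X^*\rangle\le(4+o(1))n^{3/2}. \tag{4.4}$$

Call $p$ **good** if $a_p\le n^{-1/4}$, and let $\Omega=\operatorname{Diag}y+4\sqrt nI\succeq3\sqrt nI$. The next proof shows that a term not involving $\delta^p$ already accounts for the constant 4 in (4.4). This forces the $\delta^p$ to be small.

**Lemma 4.3** *Let $\Theta=\sum_{p\text{ good}}(\delta^p)^T\Omega^{-1}\delta^p$. Then $\Theta/n^{3/2}\to0$ in probability.*

**Proof.** Fix $\eta\in(0,1)$. The estimates below hold whp. Let

$$R=(S+\eta\sqrt nI)^{-1},\qquad F=((2+\eta)\sqrt nI-W)^{-1}.$$

Expanding $(R-F)R^{-1}(R-F)\succeq0$ gives

$$\operatorname{trace}R\ge\operatorname{trace}F-\sum_k(y_k-2\sqrt n)(F^2)_{kk}-\|Fe\|^2.$$

By (F1) and (F2), $n(F^2)_{kk}$ tends to a positive constant uniformly in $k$, and $\|Fe\|^2=O(1)$. By (4.1), $\sum_k(y_k-2\sqrt n)\le o(n^{3/2})$ and $\sum_k|y_k-2\sqrt n|=O(n^{3/2})$. Finally,

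$$\frac{\operatorname{trace}F}{\sqrt n}\to\int\frac{d\varrho(x)}{2+\eta-x}=1+\frac\eta2-\sqrt{\eta+\frac{\eta^2}4}\ge1-\sqrt\eta.$$

It follows that

$$\operatorname{trace}R\ge(1-2\sqrt\eta)\sqrt n. \tag{4.5}$$

Factor $X^*=VV^T$ and let $p=\{i,j\}$ be good. Then $S^pV=(\operatorname{Diag}\delta^p+4W_pE_{ij})V$. By Cauchy-Schwarz and (4.1), row $k$ of this matrix has squared norm at most $S^p_{kk}a_p\le2na_p$. So $|\delta_k^p|\le2+\sqrt{2na_p}=o(\sqrt n)$. For large $n$ we thus have $0\preceq S^p\preceq R^{-1}$, and hence $S^p\succeq S^pRS^p$. Taking the inner product with $X^*$,

$$a_p\ge c_p+2(b^p)^T\delta^p+(\delta^p)^T(R\circ X^*)\delta^p, \tag{4.6}$$

where

$$c_p=4(R_{ii}+R_{jj}+2R_{ij}X^*_{ij}),\qquad b^p_k=2W_p(R_{ik}X^*_{jk}+R_{jk}X^*_{ik}).$$

From $\|W\|\le3\sqrt n$ we have

$$\tfrac\eta7\,\Omega\preceq R^{-1}\preceq\Omega+E,\qquad\operatorname{trace}\Omega\le7n^{3/2},\qquad\operatorname{trace}\Omega^{-1}\ge\sqrt n/7.$$

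The rank-one inverse formula gives $R\succeq\Omega^{-1}-\frac7{\sqrt n}\Omega^{-1}E\Omega^{-1}$. By the Schur product theorem and Lemma 4.1,

$$R\circ X^*\succeq\Omega^{-1}-\tfrac7{\sqrt n}\Omega^{-1}X^*\Omega^{-1}\succeq\Big(1-\frac{7\|X^*\|}{3n}\Big)\Omega^{-1}\succeq\tfrac12\Omega^{-1}.$$

Completing the square in (4.6), we get for good $p$

$$a_p\ge c_p-4(b^p)^T\Omega b^p+\tfrac14(\delta^p)^T\Omega^{-1}\delta^p.$$

For the other pairs, $a_p>n^{-1/4}\ge16/(\eta\sqrt n)\ge c_p$ when $n$ is large. Moreover,

$$\sum_pc_p=4(n-2)\operatorname{trace}R+4\langle R,X^*\rangle\ge4(n-2)\operatorname{trace}R,$$

$$\sum_p(b^p)^T\Omega b^p\le8\sum_k\Omega_{kk}(R^2)_{kk}((X^*)^2)_{kk}\le8\|X^*\|\operatorname{trace}(R\Omega R)\le\frac{56\|X^*\|\sqrt n}{\eta^2}.$$

The last bound is $o(n^{3/2})$ by Lemma 4.1. With (4.5), there is thus an event $\mathcal G$ of probability $1-o(1)$ on which

$$\sum_pa_p\ge(4-9\sqrt\eta)n^{3/2}+\Theta/4.$$

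Since $a_p\ge0$ always, (4.4) gives $\mathbb E(\Theta1_{\mathcal G})\le(36\sqrt\eta+o(1))n^{3/2}$. Apply Markov's inequality and let $\eta\to0$. ■

**Theorem 4.2** *For a uniformly random unweighted graph on $n$ labelled nodes, with objective $L/4$, whp*

$$\nu_2^*<\nu^*-n^{-3/2}.$$

**Proof.** We keep $Q=W-E$, and must show $g>8n^{-3/2}$. Fix $K\ge1$. By (4.4), with probability at least $1-4/K-o(1)$ we have $\sum_pa_p\le Kn^{3/2}$, $\|W\|\le3\sqrt n$, and the conclusions of Lemmas 4.1 to 4.3. Suppose that on this event $g\le8n^{-3/2}$. Then every $g_k\le8/\sqrt n$. Implied constants below may depend on $K$.

We first show that each $T^k=X^k-X^*$ is small. We have

$$0\le\langle S^p,X^k\rangle=g_k+a_p+4W_pT_p^k,$$

and so $4|T_p^k|\le2(g_k+a_p)+4W_pT_p^k$. Sum over $p$ and use $|\langle W,T^k\rangle|\le2n\|W\|$. This gives $\|T^k\|_1=O(n^{3/2})$. Also

$$\|ST^k\|_F^2=\|SX^k\|_F^2\le\|S\|\,\|X^k\|\,g_k=O(n^{3/2}).$$

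Lemma 4.2 yields $\|T^k\|_F^2=O(n)$, uniformly in $k$.

Now let $p=\{i,j\}$ and $s=-W_p$. By Lemma 3.1,

$$0\le\langle S^p,N_s^{ij}\rangle\le g_i+g_j+\sum_k\delta_k^p(1+sX_p^*+sT_p^k)-4+4W_p\bar X_p.$$

Therefore

$$4\le(g_i+g_j)+4W_p\bar X_p+2|e^T\delta^p|+\sum_k|\delta_k^pT_p^k|. \tag{4.7}$$

Sum (4.7) over the good pairs. At most $Kn^{7/4}$ pairs are not good, so the left side sums to $(2-o(1))n^2$. The four terms on the right are bounded as follows.

- The first sums to $O(n^{3/2})$.
- The second sums to at most $2\langle W,\bar X\rangle+4Kn^{7/4}=o(n^2)$.
- The third sums to at most $2\sum_pa_p+4\|X^*\|_1$. This is $o(n^2)$ by Lemma 4.1, since $\|X^*\|_1\le n\sqrt{n\|X^*\|}$.
- By Cauchy-Schwarz and Lemma 4.3, the fourth sums to at most
$$\Big(\Theta\sum_k\Omega_{kk}\|T^k\|_F^2\Big)^{1/2}=\big(o(n^{3/2})\,O(n^{5/2})\big)^{1/2}=o(n^2).$$

This is a contradiction for large $n$. So $g\le8n^{-3/2}$ has probability at most $4/K+o(1)$, and $K$ is arbitrary. ■

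## 5 Conclusion

The second lifting does not always improve an inexact SDP bound. It does so for almost all weights on any graph, and for almost all unweighted graphs. Under quadratic growth, its normalized improvement has a lower bound depending only on the growth constant, the normalized gap and the rank, and the dependence on the rank is optimal.

We have not shown that the powers of $\gamma$ and $\Delta$ are optimal, and we do not expect the margin $n^{-3/2}$ in Theorem 4.2 to be sharp. Good estimates of the growth constant of a random graph would allow Theorem 3.1 to be applied there as well.
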